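\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Br}{\mathsf{Br}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Mk}{\mathsf{Mk}}
\newcommand{\sC}{\mathsf C}

\title{Changing the Forward Process for Heavy-Tailed Targets:\\ Sharp Score Estimation Rates and Sampling Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

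\begin{document}
\maketitle

\begin{abstract}
Yu and Yu showed that polynomial tails slow down score estimation under Gaussian noise, and suggested heavy-tailed or tempered noising as possible remedies. We determine how much such changes can gain. The targets are Sobolev densities of smoothness $\beta$ on $\R^d$, bounded by a multiple of $(1+\|x\|)^{-d-a}$ with $a>1$.

At a fixed level of stable or Student noise of index $\alpha<a$, the minimax score estimation rate is $n^{-\min\{1,(2a-\alpha)/(a+d)\}}$, times $\log n$ if $a=d+\alpha$. This improves on the Gaussian exponent $a/(a+d)$ and is parametric when $a>d+\alpha$. For the denoiser, $\alpha$ is replaced by $\alpha+2$, and the risk is infinite if $\alpha+2\geqslant2a$.

We then optimize the standard total variation guarantee (early stopping bias, plus initialization error, plus root score matching loss) over all estimators and all data-independent forward processes. For $\beta<2+d/a$, its best order is $n^{-2\beta a/(\beta c+d(d+2a))}$. Here $c=4a+4d$ for Brownian motion, $c=\max\{4a+2d,3a+3d\}$ for additive noise (up to a logarithmic factor if $a=d$), and $c=4a+2d$ for arbitrary Markov processes. The first exponent is that of Yu and Yu. These are limits on what score matching guarantees: a kernel density estimator converges polynomially faster than all three.
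\end{abstract}

\tableofcontents

\section{Introduction}

A score-based generative model corrupts data by a forward process and learns to run that process backward \cite{SSK}. Its statistical theory usually has two stages. One first bounds the score estimation error, and then converts this into a sampling bound through Girsanov's theorem and Pinsker's inequality. For several classes of compactly supported or sub-Gaussian targets, this gives optimal or nearly optimal sampling rates \cite{OAS,ZYLL,DKXZ}.

Yu and Yu \cite{YY} carried out this program for Sobolev densities with polynomial tails. We write $a=\gamma+1$, where $\gamma$ is their tail parameter. They found that the score estimation exponent at a fixed Gaussian noise level falls from $1$ to $a/(a+d)$. For $\beta\leqslant2$, they obtained the total variation bound
\begin{equation}\label{eq:YY}
\operatorname{polylog}(n)\,n^{-\frac{2\beta a}{4\beta(a+d)+d(d+2a)}}.
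\end{equation}
They proposed stable or L\'evy noise, and tempered or data-dependent noise schedules, as remedies, and left the corresponding minimax theory open. This leads to two questions.
\begin{center}
\emph{1) Does heavy-tailed noise make the score of a heavy-tailed target easier to estimate?}

\smallskip
\emph{2) How far can the guarantee \eqref{eq:YY} be improved by changing\\ both the estimator and the forward process?}
\end{center}
We answer both on the class of \cite{YY}, with upper and lower bounds that match up to constants.
\begin{itemize}
\item For stable or Student noise of index $\alpha<a$ at a fixed level, the minimax score estimation exponent is $\min\{1,(2a-\alpha)/(a+d)\}$. The tail penalty disappears when $a>d+\alpha$. The denoiser behaves differently: it is easier to estimate than under Gaussian noise if $a>\alpha+2$, and harder if $\alpha<a<\alpha+2$ (Theorems~\ref{thm:score}, \ref{thm:den} and \ref{thm:lowfixed}).
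\item For $\beta<2+d/a$, we find the least score matching loss compatible with a prescribed small bias. Beyond an explicit sample size, the loss decays with exponent $a/(a+d)$ for Brownian motion, $\min\{1,2a/(a+d)\}$ for the best additive noise, and $1$ for the best Markov process (Theorems~\ref{thm:up} and \ref{thm:low}). Thus L\'evy noise can double the exponent, up to the cap $1$, and no additive noise does more. The lower bounds hold for every $\beta>0$.
\item In the same range of $\beta$, we deduce the best sampling guarantee in each class (Theorem~\ref{thm:rate}). For Brownian motion it is \eqref{eq:YY} without the logarithms, and L\'evy and tempered processes improve it polynomially. When the guarantee is small and the initialization error is negligible, some model with rate-optimal loss actually incurs an error of that order (Proposition~\ref{prop:attained}).
\end{itemize}
So L\'evy noise and tempering both help, by amounts that can be computed exactly. They still do not make optimal score matching sufficient for optimal sampling (Corollary~\ref{cor:gap}).

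\subsection{More Related Work}

\textbf{Gaussian noise.} The closest work is \cite{YY}. We take from it the target class, the three-term error decomposition, the truncation argument for the bias, and the idea of perturbing a Student density far in its tail. Liu \cite{Liu} obtained sharp Gaussian score rates from noisy observations under general tail constraints, including $n^{-a/(a+d)}$ under an $a$-th moment bound. Tail effects in density estimation on $\R^d$ are studied in \cite{GL}.

\medskip\noindent\textbf{Heavy-tailed noise.} Stable and Student generative models are developed in \cite{Yoon,SSD,Pandey}, and general denoising Markov models in \cite{Benton}. Hammani and Boyer \cite{HB} prove Wasserstein bounds for stable models. Cherkaoui, Halconruy and Ocello \cite{CHO} compare error bounds for Gaussian and stable models and argue that training error can offset better initialization. They use different regularity assumptions for the two models, and their lower bounds hold term by term. We compare minimax risks on one class and bound the optimized sum. We are not aware of earlier matching bounds of this kind.

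The underlying mechanism has classical relatives. Hall \cite{Hall} showed that kernel tails govern the Kullback--Leibler loss of density estimators. Positive density floors appear in defensive importance sampling \cite{Hes} and in the smoothed histogram of \cite{BGM}. Our lower bounds build on Assouad's method \cite{Tsy}.

\medskip\noindent\textbf{Notation.} We write $\varphi_t$ for the density of $\mathcal N(0,tI_d)$ and $\mathcal F$ for the Fourier transform, and we identify densities with measures. For a signed measure $\mu$, $|\mu|$ is its variation and $\|\mu\|_1=|\mu|(\R^d)$, so $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_1$. Constants in $\lesssim$ and $\asymp$ depend only on the parameters in Assumptions~\ref{asm:target} and \ref{asm:noise}. They depend on the noise level $h$ only where $h$ is declared fixed.

\section{Preliminaries}

\subsection{Score-Based Models with a General Forward Process}

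\textbf{Framework.} We observe $X^{(1)},\dots,X^{(n)}$, i.i.d.\ from a density $p$ in a class $\cP$. A \emph{design} consists of a Markov process $(X_t)$ on $\R^d$, times $0<t_0<T$, and a prior $\nu$. The process has c\`adl\`ag paths or runs in discrete time. A design may depend on $n$ and $\cP$, but not on the data. Let $K_t$ be the transition kernel from time $0$ to time $t$, and put $K=K_{t_0}$. Let $P_p$ be the law of $(X_t)_{t_0\leqslant t\leqslant T}$ when $X_0\sim p$. We consider three nested classes:
\begin{itemize}
\item $\Br$: $X_t=X_0+W_t$, with $W$ a standard Brownian motion;
\item $\Add$: $X_t=X_0+\xi_t$, with $\xi$ any process with independent increments, independent of $X_0$;
\item $\Mk$: all designs, allowing state-dependent drift, diffusion and jumps.
\end{itemize}

\noindent\textbf{Score matching.} A \emph{model} is a data-dependent Markov kernel $\hat Q$ that generates a path on $[t_0,T]$ from its value at time $T$. Its \emph{output} $\hat p$ is the law at time $t_0$ under $\nu\otimes\hat Q$. Its \emph{score matching loss} is
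\[
\ell(p,\hat Q)=\KL\big(P_p\,\|\,K_Tp\otimes\hat Q\big).
\]
For Brownian motion and a reverse SDE with drift $\hat s_t$, Girsanov's theorem gives, under its usual conditions,
\[
\ell=\frac12\int_{t_0}^T\!\!\int\|\hat s_t-\nabla\log p_t\|^2p_t\,\rmd x\,\rmd t,\qquad p_t=K_tp.
\]
For other processes, $\ell$ is the standard generalization \cite{SDME,Benton}. Define
\[
B=\sup_{p\in\cP}\TV(p,Kp),\qquad I=\sup_{p\in\cP}\TV(K_Tp,\nu),\qquad \cR_n=\inf_{\hat Q}\sup_{p\in\cP}\E\,\ell(p,\hat Q).
\]
These are the early stopping bias, the initialization error and the minimax loss of the design. The triangle and Pinsker inequalities give the decomposition behind \eqref{eq:YY}:
\begin{equation}\label{eq:three}
\TV(p,\hat p)\leqslant B+I+\sqrt{\ell(p,\hat Q)/2}.
\end{equation}
We call $G_n=B+I+\sqrt{\cR_n}$ the \emph{sampling guarantee} of the design.

\subsection{Modeling Setting and Regularity Conditions}

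Fix $a>1$ and $\beta>0$, and put
\[
g(x)=(1+\|x\|^2)^{-\frac{a+d}2},\qquad |f|_\beta^2=\frac1{(2\pi)^d}\int\|\omega\|^{2\beta}|\mathcal Ff(\omega)|^2\rmd\omega,\qquad \theta=\frac{2\beta a}{d+2a}.
\]
Note that $\theta<2$ if and only if $\beta<2+d/a$. The first assumption is in force throughout.

\begin{assumption}[Target class]\label{asm:target}
$\cP$ consists of the densities with $p\leqslant C_0g$ and $|p|_\beta\leqslant L$. The Student density $p_*=g/\int g$ satisfies both constraints strictly: $1/\int g<C_0$ and $|p_*|_\beta<L$.
\end{assumption}

This is the class of \cite{YY}, with the Sobolev seminorm written so as to cover noninteger $\beta$. The condition on $p_*$ is needed only for lower bounds.

\begin{assumption}[Polynomial noise]\label{asm:noise}
The noise has density $k(z)=h^{-d}\kappa(z/h)$ with $0<h\leqslant1$. The profile $\kappa$ is a radial $C^1$ density, strictly decreasing in $\|z\|$, with $\kappa(z)\asymp(1+\|z\|)^{-d-\alpha}$ for some $\alpha>0$, and $\|\nabla\kappa\|\lesssim\kappa$.
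\end{assumption}

Student noise with $\alpha$ degrees of freedom satisfies this assumption. So does the isotropic $\alpha$-stable process, $0<\alpha<2$, at time $t=h^\alpha$. Its profile is a Gaussian scale mixture and obeys the two stated estimates \cite{BJ}. Write
\[
q=k*p,\qquad s=\nabla\log q,\qquad D(x)=\frac1{q(x)}\int y\,k(x-y)p(y)\,\rmd y
\]
for the noisy density, the score and the denoiser. Under Gaussian noise, $D(x)=x+h^2s(x)$, so the two estimation problems coincide. Under polynomial noise they differ.

\subsection{Kernel-Based Score Estimation}

Instead of thresholding the density estimate as in \cite{YY}, we discard the most distant observations. For $nh^d\geqslant1$, put
\begin{equation}\label{eq:S}
b=\frac1{nh^d},\qquad r_n=b^{-\frac1{a+d}},\qquad S(x)=\frac1n\sum_{i=1}^nk(x-X^{(i)})\one\{\|X^{(i)}\|\leqslant r_n\}.
\end{equation}
Every $p\in\cP$ gives mass at least $1/2$ to one fixed ball. Hence, under Assumption~\ref{asm:noise}, there is $c_*>0$ such that
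\begin{equation}\label{eq:floor}
q\geqslant c_*F_h,\qquad F_h(x)=h^\alpha(1+\|x\|)^{-d-\alpha}.
\end{equation}
Let $\hat M(x)$ be the sum \eqref{eq:S} with its $i$-th term multiplied by $X^{(i)}$. Our estimators are
\[
\hat s=\nabla S/S\quad(\text{zero if }S=0),\qquad \hat D=\hat M/\max\{S,c_*F_h\}.
\]

\section{Main Results: Convergence Analysis}\label{sec:up}

\subsection{Stable and Student Noise}

The effect of a density floor $F\geqslant0$ is measured by
\[
\Psi(F)=\int_{\R^d}\frac{g\,(g\wedge b)}{g+F}\,\rmd x.
\]
For $0<\lambda<2a$, let $\rho_n(\lambda)=n^{-\min\{1,(2a-\lambda)/(a+d)\}}$, multiplied by $\log(en)$ if $a=d+\lambda$. Polar coordinates give
\begin{equation}\label{eq:rho}
\int(1+\|x\|)^{\lambda-a}\,(g\wedge n^{-1})\,\rmd x\asymp\rho_n(\lambda).
\end{equation}
For $\lambda\geqslant2a$ the integral is infinite, and we set $\rho_n(\lambda)=\infty$.

\begin{theorem}\label{thm:score}
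Under Assumption~\ref{asm:noise}, if $nh^d\geqslant1$, then
\[
\sup_{p\in\cP}\E\int\|\hat s-s\|^2q\,\rmd x\lesssim h^{-2}\Psi(F_h).
\]
For fixed $h$, the right side is of order $\rho_n(\alpha\wedge a)$.
\end{theorem}

The Gaussian exponent corresponds to $\rho_n(a)=n^{-a/(a+d)}$, so any noise index $\alpha<a$ improves it. For example, if $d=1$ and $a=3$, Cauchy noise replaces $n^{-3/4}$ by $n^{-1}$.

\begin{theorem}\label{thm:den}
Under Assumption~\ref{asm:noise}, let $h$ be fixed, $\alpha<a$, $\alpha+2<2a$ and $nh^d\geqslant1$. Then
\[
\sup_{p\in\cP}\E\int\|\hat D-D\|^2q\,\rmd x\lesssim\rho_n(\alpha+2).
\]
\end{theorem}

\subsection{Optimized Forward Processes}

More noise always makes estimation easier, so designs should be compared at equal bias $\eps$. Put
\[
N_\eps=\eps^{-1-d/a-d/\theta},
\]
and define, for $0<u\leqslant1$,
\[
\Gamma_\Br(u)=u^{\frac a{a+d}},\qquad
\Gamma_\Add(u)=\begin{cases}u^{\frac{2a}{a+d}},&a<d,\\ u\log^2(e/u),&a=d,\\ u,&a>d,\end{cases}\qquad
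\Gamma_\Mk(u)=u.
\]

\begin{theorem}\label{thm:up}
Let $\beta<2+d/a$ and $\sC\in\{\Br,\Add,\Mk\}$. For all sufficiently small $\eps$ and all $n\geqslant N_\eps$, there is a design in $\sC$ with
\[
B+I\leqslant\eps,\qquad \cR_n\lesssim\eps\,\Gamma_\sC(N_\eps/n).
\]
\end{theorem}

The additive design is a L\'evy process: Brownian motion with rare, long jumps. The Markov design is tempered: a drift pulls the far tail inward before Brownian noise is added.

\section{Main Results: Minimax Lower Bounds}\label{sec:low}

\subsection{Lower Bound under Stable and Student Noise}

\begin{theorem}\label{thm:lowfixed}
Under Assumption~\ref{asm:noise}, let $nh^{d+2\beta}\geqslant1$. Then, with infima over all estimators,
\[
\inf_{\hat s}\sup_{p\in\cP}\E\int\|\hat s-s\|^2q\,\rmd x\gtrsim h^{-2}\Psi(F_h).
\]
If moreover $h$ is fixed and $\alpha<a$, then
\[
\inf_{\hat D}\sup_{p\in\cP}\E\int\|\hat D-D\|^2q\,\rmd x\gtrsim\rho_n(\alpha+2).
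\]
In particular, the latter risk is infinite when $\alpha+2\geqslant2a$.
\end{theorem}

When $\alpha<a<\alpha+2$, the same noise thus makes the score easier to learn, and the denoiser harder, than Gaussian noise does.

\subsection{Lower Bound for Every Forward Process}

\begin{theorem}\label{thm:low}
Let $\beta>0$ and $\sC\in\{\Br,\Add,\Mk\}$. For all sufficiently small $\eps$ and all $n\geqslant N_\eps$, every design in $\sC$ with $B+I\leqslant\eps$ satisfies
\[
\cR_n\gtrsim\eps\,\Gamma_\sC(N_\eps/n).
\]
The constant does not depend on the design. The same bound on the worst-case expected loss holds if the design is selected from the data among those in $\sC$ with $B+I\leqslant\eps$.
\end{theorem}

Balancing bias and loss answers the second question.

\begin{theorem}\label{thm:rate}
Define
\[
\zeta_\sC=\frac{2\beta a}{\beta c_\sC+d(d+2a)},\qquad c_\Br=4a+4d,\quad c_\Add=\max\{4a+2d,\,3a+3d\},\quad c_\Mk=4a+2d.
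\]
If $\beta<2+d/a$, then as $n\to\infty$,
\[
\inf_{\text{designs in }\sC}G_n\asymp n^{-\zeta_\sC},
\]
except that for $\sC=\Add$ and $a=d$ the order is $(n/\log^2n)^{-\zeta_\Add}$. The lower bounds hold for every $\beta>0$.
\end{theorem}

The exponent $\zeta_\Br$ is the one in \eqref{eq:YY}, and $\zeta_\Br<\zeta_\Add$ always. L\'evy noise is optimal among all Markov designs exactly when $a>d$.

Since \eqref{eq:three} is an upper bound, one may ask whether $G_n$ describes an error that really occurs. Call a model \emph{rate-optimal} if $\sup_{p}\E\ell\leqslant4\cR_n$. Let $\mathrm{Err}_n$ be the supremum of $\sup_p\E\TV(p,\hat p)$ over rate-optimal models.

\begin{proposition}\label{prop:attained}
There is $c>0$ such that every design with $\cR_n>0$ and $G_n\leqslant c$ satisfies
\[
cG_n-I\leqslant\mathrm{Err}_n\leqslant2G_n.
\]
\end{proposition}

\begin{corollary}\label{cor:gap}
Let $\beta<2+d/a$. There are $c,\delta>0$ such that the following holds for large $n$. Every design with $\cR_n>0$, $G_n\leqslant c$ and $I\leqslant cn^{-\zeta_\Mk}$ has a rate-optimal model with $\sup_p\E\TV(p,\hat p)\gtrsim n^{-\zeta_\Mk}$. A Gaussian kernel density estimator has worst-case total variation risk $O(n^{-\zeta_\Mk-\delta})$.
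\end{corollary}

\subsection{Construction of Least Favorable Distributions}

Fix a nonzero $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $|\psi|\leqslant1$ that is odd in the first coordinate and nonnegative where that coordinate is positive. Take finitely many disjoint open axis-parallel cubes $Q_i$ with side $h\leqslant1$ and centers $x_i$. For amplitudes $\eta_i\geqslant0$ and coefficients $\sigma_i\in[-1,1]$, put
\[
\psi_i(x)=\psi\Big(\frac{x-x_i}h\Big),\qquad p_\sigma=p_*+\sum_i\sigma_i\eta_i\psi_i,\qquad b=\frac1{nh^d}.
\]

\begin{lemma}\label{lem:cube}
There is $c_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $\eta_i\leqslant c_0g(x_i)$ for all $i$ and $h^{d-2\beta}\sum_i\eta_i^2\leqslant c_0^2$, then $p_\sigma\in\cP$ and $|p_\sigma-p_*|\leqslant p_*/2$.
\item[(ii)] If also $\eta_i^2\leqslant c_0^2\,b\,g(x_i)$ for all $i$, then $\TV(p_\sigma^{\otimes n},p_{\sigma'}^{\otimes n})\leqslant1/2$ for sign vectors $\sigma,\sigma'$ that differ in one coordinate.
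\end{enumerate}
\end{lemma}

\section{Proof Sketch}

We describe the ideas here. Complete proofs are in the appendix.

\medskip\noindent\textbf{Why a floor helps.} The local mean squared error of the trimmed estimator is essentially $g(g\wedge b)$, and score matching divides it by the noisy density. Heavy-tailed noise carries mass from the bulk into the tail. This mass is estimated accurately, because most observations contribute to it. It enlarges the denominator from $g$ to $g+F$ at little cost in the numerator, which explains $\Psi(F)$. For the denoiser, the two explanations of a point $x$, local mass or a long jump, give answers a distance $\|x\|$ apart. This costs an additional weight $\|x\|^2$.

\medskip\noindent\textbf{Why the gain is limited.} A design with bias $\eps$ can move only mass $\eps$ into the tail. It must also nearly preserve oscillations of wavelength $\eps^{1/\theta}$ at radius $\eps^{-1/a}$, since the class contains such oscillations with mass a large multiple of $\eps$. By linearity, it preserves them at every amplitude, including amplitudes too small to detect. This gives the bound for all Markov designs. Additive noise commutes with translations, so it also preserves these oscillations farther out, where data are scarcer. That separates $\Add$ from $\Mk$ when $a\leqslant d$.

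\section{Discussion}

The score estimation penalty found in \cite{YY} depends on the noise. At a fixed noise level, stable or Student noise of index $\alpha<a$ reduces it, and removes it when $a>d+\alpha$. Once the bias must vanish, a penalty remains for every forward process: $\zeta_\Mk<\beta/(2\beta+d)$ for each finite $a$.

We have not determined the best guarantee for $\beta\geqslant2+d/a$, where we prove only lower bounds. Our optimal designs use the parameters of the class, and we do not treat discretization. Theorem~\ref{thm:low} allows data-driven selection among uniformly accurate designs, but it does not cover a learned forward process whose bias is small only near the true target. Finally, as Corollary~\ref{cor:gap} shows, Theorem~\ref{thm:rate} is not a minimax lower bound for unrestricted density estimation.

\appendix
\section{Appendix}

\subsection{Auxiliary Lemmas for the Upper Bounds}

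We say that a noise density $k$ has \emph{width} $h\leqslant1$ and \emph{floor} $F\geqslant0$ if
\begin{equation}\label{eq:wf}
\begin{gathered}
k\lesssim h^{-d},\qquad k*p\gtrsim F\ \text{ for all }p\in\cP,\\
k(z)\lesssim g(x)+F(x)\ \text{ whenever }\|x\|\geqslant1\text{ and }\|z\|\geqslant\|x\|/2.
\end{gathered}
\end{equation}
In particular $\int F\lesssim1$. Polynomial noise has floor $F_h$, by \eqref{eq:floor} and $k(z)\lesssim h^\alpha\|z\|^{-d-\alpha}$. The Gaussian $\varphi_{h^2}$ has floor $0$, because $\varphi_{h^2}(z)\lesssim\|z\|^{-a-d}$.

\begin{lemma}\label{lem:trim}
Assume \eqref{eq:wf} and $nh^d\geqslant1$. For $X\sim p\in\cP$ and $q=k*p$, put
\[
Z(x)=k(x-X)\one\{\|X\|\leqslant r_n\},\qquad v=\E Z^2/n,\qquad e=q-\E Z.
\]
Let $w=b$ on $\{\|x\|\leqslant2r_n\}$ and $w=g+r_n^{-a}F$ elsewhere. Then $q\lesssim g+F$, $Z/n\lesssim w$, $0\leqslant e\lesssim w$, and
\begin{gather}
v+w^2\lesssim g(g\wedge b)+(n^{-1}+r_n^{-2a})F^2,\label{eq:vw}\\
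\int\min\{w,(v+w^2)/F\}\,\rmd x\lesssim\Psi(F).\label{eq:int}
\end{gather}
\end{lemma}

\begin{proof}
For $\|x\|\geqslant1$, call $y$ \emph{near} if $\|x-y\|<\|x\|/2$, and \emph{far} otherwise. For $\|x\|<1$, call every $y$ near. Near points satisfy $p(y)\lesssim g(x)$, and far points satisfy $k(x-y)\lesssim g(x)+F(x)$. Hence $q\lesssim g+F$.

Let $\|x\|\leqslant2r_n$, so that $b\lesssim g(x)$. Then $Z/n\lesssim b$. Also $e\lesssim b$, since $p\leqslant C_0b$ outside the ball of radius $r_n$. Splitting into near and far points and using $\int k^2\lesssim h^{-d}$ gives
\[
v\lesssim bg+(g+F)^2/n\lesssim bg+F^2/n.
\]
Now let $\|x\|>2r_n$, so that $g(x)\leqslant b$. Every retained observation is far. Thus $Z\lesssim g+F$ and $v\lesssim(g+F)^2/n$. The same splitting gives $e\lesssim g+r_n^{-a}F$. Since $n^{-1}\leqslant b\leqslant r_n^{-a}$, all the pointwise claims follow.

Where $F<g$, we have $w\lesssim g\wedge b$. Where $F\geqslant g$, we use \eqref{eq:vw}. The integral in \eqref{eq:int} is therefore $\lesssim\Psi(F)+n^{-1}+r_n^{-2a}$. By Cauchy--Schwarz,
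\[
\Psi(F)\geqslant\frac{\big(\int\sqrt{g(g\wedge b)}\big)^2}{\int(g+F)}\gtrsim b+r_n^{-2a},
\]
where the two terms come from $\|x\|\leqslant1$ and $\|x\|>r_n$. This proves \eqref{eq:int}.
\end{proof}

\begin{lemma}\label{lem:add}
Let $S$ be the mean of $n$ independent copies of a variable $Z$ with $0\leqslant Z\leqslant Cnw$, where $w>0$. Let $v=\E Z^2/n$ and $0\leqslant q-\E Z\leqslant Cw$. Then, with constants depending only on $C$,
\[
\E\frac{(q-S-w)^2}{S+w}\lesssim\frac{v+w^2}{q+w}\lesssim w.
\]
\end{lemma}

\begin{proof}
Put $\mu=\E Z$. The second inequality follows from $v\leqslant Cw\mu$. For the first, $\E(q-S-w)^2\lesssim v+w^2$, and $S+w\gtrsim q+w$ unless $\mu>w$ and $S<\mu/2$. In that case the ratio is $\lesssim\mu^2/w$. By Chernoff's bound, the event has probability at most $\exp(-\mu/(8Cw))\lesssim(w/\mu)^3$. Its contribution is $\lesssim w^2/\mu\lesssim w^2/(q+w)$.
\end{proof}

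\begin{lemma}\label{lem:bias}
If $\theta<2$, then $\|p-p*\varphi_t\|_1\lesssim t^{\theta/2}$ for all $p\in\cP$ and $t>0$.
\end{lemma}

\begin{proof}
We combine the truncation argument of \cite{YY} with Marchaud's iteration. Let $H_tf=f*\varphi_t$ and $\omega_j(t)=\|(1-H_t)^jp\|_1\leqslant2^j$. Fix an integer $m\geqslant\beta/2$. Plancherel's theorem gives $\|(1-H_t)^mp\|_{L^2}\leqslant Lt^{\beta/2}$. For $t\leqslant1\leqslant R$ and $0\leqslant j\leqslant m$, the density $H_{jt}p$ has mass $\lesssim R^{-a}$ outside the ball of radius $R$. Hence
\[
\omega_m(t)\lesssim R^{d/2}t^{\beta/2}+R^{-a}.
\]
Taking $R=t^{-\beta/(d+2a)}$ gives $\omega_m(t)\lesssim t^{\theta/2}$. This bound is trivial for $t>1$.

The identity $1-H_{2t}=(1-H_t)(2-(1-H_t))$ implies $\omega_j(t)\leqslant2^{-j}\omega_j(2t)+C\omega_{j+1}(t)$. Thus
\[
\omega_j(t)\leqslant C\sum_{i\geqslant0}2^{-ij}\omega_{j+1}(2^it)\qquad(j\geqslant1).
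\]
Since $\theta/2<1\leqslant j$, downward induction gives $\omega_1(t)\lesssim t^{\theta/2}$.
\end{proof}

\subsection{Proof of Section~\ref{sec:up}}

\subsubsection{Proof of Theorem~\ref{thm:score}}

Since $\|\nabla k\|\lesssim k/h$, we have $\|\hat s\|\lesssim1/h$ and
\[
\E(S-q)^2+h^2\,\E\|\nabla S-\nabla q\|^2\lesssim v+e^2.
\]
The identity $q(\hat s-s)=\hat s(q-S)+(\nabla S-\nabla q)$ then gives
\[
q\,\E\|\hat s-s\|^2\lesssim h^{-2}(v+e^2)/q.
\]
By Lemma~\ref{lem:trim}, $v\lesssim w\E Z\leqslant wq$ and $e^2\lesssim wq$. Also $e\lesssim w$ and $q\gtrsim F_h$. So the right side is $\lesssim h^{-2}\min\{w,(v+w^2)/F_h\}$, and \eqref{eq:int} applies. For fixed $h$, we have $g/(g+F_h)\asymp(1+\|x\|)^{(\alpha\wedge a)-a}$, and we use \eqref{eq:rho}. \qed

\subsubsection{Proof of Theorem~\ref{thm:den}}

Write $F=F_h$ and $M=qD$. Since $h$ is fixed and $\alpha<a$, we have $g\lesssim F\asymp q$. For every $x$, split integrals over $y$ at $\|x-y\|=\|x\|/2$. On the inner part, $\|x\|/2\leqslant\|y\|\leqslant2\|x\|$ and $p(y)\lesssim g(x)$. On the outer part, $k(x-y)\lesssim F(x)$. As $\E\|X\|\lesssim1$, this gives
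\begin{equation}\label{eq:Dbar}
\|D(x)\|\lesssim\bar D(x):=1+\|x\|g(x)/F(x)\lesssim1+\|x\|.
\end{equation}
This estimate does not use $\alpha+2<2a$. The same splitting, applied to the variance and to the bias of $\hat M$, gives
\[
\E\|\hat M-M\|^2\lesssim\|x\|^2g(g\wedge b)+\tau_nF^2,\qquad \tau_n=n^{-1}\E\big[\|X\|^2\one\{\|X\|\leqslant r_n\}\big]+r_n^{2-2a}.
\]
Let $\tilde S=\max\{S,c_*F\}$. By \eqref{eq:floor}, $|\tilde S-q|\leqslant|S-q|$. From $\tilde S(\hat D-D)=(\hat M-M)+D(q-\tilde S)$ and \eqref{eq:vw},
\[
q\,\E\|\hat D-D\|^2\lesssim\frac{(1+\|x\|)^2g(g\wedge b)}F+\tau_nF+(n^{-1}+r_n^{-2a})\bar D^2F.
\]
By \eqref{eq:rho}, the first term has integral $\asymp\rho_n(\alpha+2)$. Restricting that integral to $\|x\|\leqslant r_n$ and to $\|x\|>r_n$ shows that it dominates $\tau_n+n^{-1}+r_n^{-2a}$, up to a constant. Finally, $\int\bar D^2F<\infty$ because $\alpha+2<2a$. \qed

\subsubsection{Proof of Theorem~\ref{thm:up}}

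\textbf{Step 1: Reduction to density estimation.} Given an estimate $\hat q$ of $q=Kp$, start the forward process from $\hat q$ at time $t_0$. Let $\hat Q$ be the conditional law of its path given its value at time $T$. This path law has the same forward transitions as $P_p$, so their divergence is $\KL(q\|\hat q)$. The chain rule at time $T$ then gives $\ell(p,\hat Q)\leqslant\KL(q\|\hat q)$.

We take $\hat q$ proportional to $S+w$. Using $\log x\leqslant x-1$ twice,
\begin{equation}\label{eq:chi}
\KL(q\|\hat q)\leqslant\int\Big(q\log\frac q{S+w}-q+S+w\Big)\leqslant\int\frac{(q-S-w)^2}{S+w}.
\end{equation}
If $K$ is convolution with a noise of width $h$ and floor $F$, Lemmas~\ref{lem:trim} and \ref{lem:add} now yield
\begin{equation}\label{eq:RPsi}
\cR_n\lesssim\Psi(F).
\end{equation}

\textbf{Step 2: Parameters.} By Lemma~\ref{lem:bias}, choose $h\asymp\eps^{1/\theta}$ with $\TV(p,p*\varphi_{h^2})\leqslant\eps/3$ on $\cP$. Choose $R\asymp\eps^{-1/a}$ with $\mathbb P(\|X\|>R)\leqslant\eps/3$ on $\cP$. With $u=N_\eps/n$, we have $b\asymp uR^{-a-d}$, so $nh^d\geqslant1$ for small $\eps$.

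In each design below, $\nu$ is the law of $X_T$ when $X_0=0$. We have $\TV(\varphi_T(\cdot-y),\varphi_T)\leqslant\|y\|/(2\sqrt T)$ and $\E\|X\|\lesssim1$. Adding independent jumps, or shrinking $\|X\|$, does not increase the resulting bound. So $I\leqslant\eps/3$ for $T$ a large multiple of $\eps^{-2}$.

\medskip\textbf{Step 3: Brownian design.} Take $t_0=h^2$. Then $B\leqslant\eps/3$, and \eqref{eq:RPsi} gives
\[
\cR_n\lesssim\Psi(0)\asymp b^{a/(a+d)}\asymp\eps u^{a/(a+d)}.
\]

\textbf{Step 4: L\'evy design.} Again take $t_0=h^2$. Add to Brownian motion an independent compound Poisson process with rate $\delta/t_0$, where $\delta=\eps/3$, and with jump density
\[
J=\Lambda^{-1}\sqrt{(g\wedge R^{-a-d})(g\wedge b)}.
\]
Here $\Lambda$ is the normalizing constant. A jump occurs before $t_0$ with probability at most $\delta$, so $B\leqslant2\eps/3$.

The density $J$ is radially nonincreasing. It inherits from $g$ the inequalities
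\[
J(x/m)\leqslant m^{a+d}J(x)\quad(m\geqslant1),\qquad J(x-y)\leqslant(1+\|y\|)^{a+d}J(x).
\]
If $m$ jumps sum to $x$, one of them has norm at least $\|x\|/m$. Therefore $J^{*m}(x)\leqslant mJ(x/m)\leqslant m^{a+d+1}J(x)$. The second inequality gives $J*\varphi_{h^2}\lesssim J$. It also gives $J*\varphi_{h^2}*p\gtrsim J$, because $\varphi_{h^2}*p$ has mass at least $1/2$ in a fixed ball. Hence the noise density
\[
k=\exp(-\delta)\sum_{m\geqslant0}\frac{\delta^m}{m!}\,\varphi_{h^2}*J^{*m}
\]
satisfies $k\lesssim\varphi_{h^2}+\eps J$, $k*p\gtrsim\eps J$ and $k\leqslant h^{-d}$. It thus has width $h$ and floor $\eps J$, with constants independent of $n$ and $\eps$.

Splitting according to whether $g>R^{-a-d}$, we get $\Psi(\eps J)\lesssim R^db+\Lambda^2/\eps$. Here $R^db\asymp\eps u$, and the substitution $x=Ry$ gives
\[
\Lambda\lesssim R^{-a}\int\min\big\{\sqrt u,\ \sqrt u\,\|y\|^{-(a+d)/2},\ \|y\|^{-a-d}\big\}\rmd y\lesssim\eps\sqrt{\Gamma_\Add(u)}.
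\]
By \eqref{eq:RPsi}, $\cR_n\lesssim\eps\Gamma_\Add(u)$.

\medskip\textbf{Step 5: Tempered design.} On $[0,1]$, follow the flow $\dot x=-(\|x\|-R)_+^2\,x/\|x\|$. Then run Brownian motion, and take $t_0=1+h^2$. The time-one map $\Phi$ fixes the ball of radius $R$ pointwise and maps $\R^d$ into the ball of radius $R+1$. Thus $B\leqslant2\eps/3$. Use
\[
S(x)=\frac1n\sum_i\varphi_{h^2}\big(x-\Phi(X^{(i)})\big),\qquad w(x)=\frac1n\sup_{\|y\|\leqslant R+1}\varphi_{h^2}(x-y).
\]
Now $\E S=q$. By \eqref{eq:chi} and Lemma~\ref{lem:add}, $\cR_n\lesssim\int w\lesssim R^db\asymp\eps u$. \qed

\subsection{Proof of Section~\ref{sec:low}}

\subsubsection{Proof of Lemma~\ref{lem:cube}}

Let $f=p_\sigma-p_*$. It has integral zero. Since $g$ varies by a bounded factor on each cube, $|f|\lesssim c_0g$. For an integer $m\geqslant0$, disjointness of the supports gives $|f|_m^2\lesssim h^{d-2m}\sum_i\eta_i^2$. H\"older's inequality in frequency, between $m=0$ and $m=\lceil\beta\rceil$, gives the same estimate for $\beta$. So $|f|_\beta\lesssim c_0$, and Assumption~\ref{asm:target} yields (i) for small $c_0$.

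For sign vectors that differ only at $i$,
\[
\KL(p_\sigma^{\otimes n}\|p_{\sigma'}^{\otimes n})\leqslant n\int\frac{(p_\sigma-p_{\sigma'})^2}{p_{\sigma'}}\lesssim\frac{nh^d\eta_i^2}{g(x_i)}\leqslant c_0^2.
\]
Pinsker's inequality gives (ii). \qed

\subsubsection{Proof of Theorem~\ref{thm:lowfixed}}

Take the centers $x_i$ in any finite subset of $h\mathbb Z^d$, with $\eta_i^2=c\,g(x_i)(g(x_i)\wedge b)$. Then $h^{d-2\beta}\sum_i\eta_i^2\lesssim cbh^{-2\beta}\leqslant c$. So both parts of Lemma~\ref{lem:cube} apply for small $c$.

Put $q_\sigma=k*p_\sigma$ and $\bar q_i=g(x_i)+F_h(x_i)$. On $Q_i$ we have $q_\sigma\asymp\bar q_i$. The upper bound is in Lemma~\ref{lem:trim}. The lower bound follows from \eqref{eq:floor}, from $p_\sigma\geqslant p_*/2$, and from $\int_{\|z\|\leqslant1}k\gtrsim1$.

Let $V_\sigma$ be the score or the denoiser of $p_\sigma$. Average the risk over sign vectors, and on $Q_i$ pair the vectors that differ only at $i$. By Lemma~\ref{lem:cube}(ii), every estimator satisfies
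\begin{equation}\label{eq:assouad}
\max_\sigma\E_\sigma\int\|\hat V-V_\sigma\|^2q_\sigma\gtrsim\sum_i\bar q_i\min_{\sigma,\sigma'}\int_{Q_i}\|V_\sigma-V_{\sigma'}\|^2,
\end{equation}
where the minimum is over those pairs. For such a pair,
\[
q_\sigma-q_{\sigma'}=\pm2\eta_i\chi\Big(\frac{\cdot-x_i}h\Big),\qquad\chi=\kappa*\psi.
\]
The function $\chi$ is odd in the first coordinate. If $\bar y$ is the reflection of $y$ in that coordinate, then
\[
\chi(z)=\int_{y_1>0}\psi(y)\,[\kappa(z-y)-\kappa(z-\bar y)]\,\rmd y>0\qquad\text{for }z_1>0.
\]

\textbf{Score.} The function $U=\log(q_\sigma/q_{\sigma'})$ vanishes on the middle hyperplane of $Q_i$, and $|U|\gtrsim|q_\sigma-q_{\sigma'}|/\bar q_i$ on $Q_i$. The one-dimensional Poincar\'e inequality in the first coordinate gives
\[
\int_{Q_i}\|\nabla U\|^2\geqslant h^{-2}\int_{Q_i}U^2\gtrsim h^{d-2}\eta_i^2/\bar q_i^{\,2}.
\]
So \eqref{eq:assouad} is $\gtrsim h^{-2}\sum_ih^d\eta_i^2/\bar q_i$. Letting the centers exhaust the lattice gives $h^{-2}\Psi(F_h)$, up to a constant.

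\medskip\textbf{Denoiser.} For $x\in Q_i$,
\begin{align*}
q_\sigma(x)(D_\sigma-D_{\sigma'})(x)&=\pm2\eta_i\int(y-D_{\sigma'}(x))\,k(x-y)\psi_i(y)\,\rmd y\\
&=\pm2\eta_i\Big[(x-D_{\sigma'}(x))\,\chi\Big(\frac{x-x_i}h\Big)+O(1)\Big].
\end{align*}
By \eqref{eq:Dbar} and $\alpha<a$, we have $\|D_{\sigma'}(x)\|\leqslant\|x\|/2$ outside a fixed ball. Hence, for all centers outside a sufficiently large fixed ball, the $i$-th term of \eqref{eq:assouad} is $\gtrsim\|x_i\|^2\eta_i^2/F_h(x_i)$. Summing gives the integral \eqref{eq:rho} with $\lambda=\alpha+2$, restricted to the complement of a fixed ball. The restriction does not change its order, because any fixed ball or annulus contributes $\asymp1/n$. \qed

\subsubsection{Proof of Theorem~\ref{thm:low}}

\textbf{Step 1: Blocks.} Let $R\geqslant1$ be a power of two, and let $h$ be the smallest integer power of two with $h^\beta\geqslant R^{-a-d/2}$. Then $h\leqslant1$. For $r=2^jR$ with $j\geqslant0$, tile the block $A_r=(r,2r)^d$ by cubes of side $h$. The blocks are disjoint, and $g\asymp r^{-a-d}$ on $A_r$. If the amplitudes on each $A_r$ are at most $c_1r^{-a-d}$, then
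\[
h^{d-2\beta}\sum_i\eta_i^2\leqslant c_1^2h^{-2\beta}\sum_rr^{-2a-d}\leqslant2c_1^2.
\]
Fix $c_1$, independent of $R$, small enough that Lemma~\ref{lem:cube}(i) applies to all such amplitudes on finitely many blocks, and that Lemma~\ref{lem:cube}(ii) applies to
\[
\eta_r=c_1\sqrt{r^{-a-d}\,(r^{-a-d}\wedge b)}.
\]
Put $m=\|\psi\|_1$, and let $R$ be the largest power of two with $R^{-a}\geqslant32\eps/(c_1m)$. For small $\eps$, we have $R\geqslant1$ and
\[
R\asymp\eps^{-1/a},\qquad h\asymp\eps^{1/\theta},\qquad bR^{a+d}\asymp u:=N_\eps/n.
\]

\textbf{Step 2: Oscillations survive to time $t_0$ and are erased by time $T$.} Let $f=\sum_{Q_i\subset A_r}\tau_i\psi_i$ with $|\tau_i|\leqslant1$. For $r=R$, both $p_*$ and $p_*+c_1R^{-a-d}f$ lie in $\cP$. By linearity,
\[
c_1R^{-a-d}\big(\|Kf-f\|_1+\|K_Tf\|_1\big)\leqslant4(B+I)\leqslant4\eps.
\]
By the choice of $R$, this gives
\begin{equation}\label{eq:keep}
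\|Kf-f\|_1+\|K_Tf\|_1\leqslant mr^d/8
\end{equation}
for $r=R$. For an additive design, \eqref{eq:keep} holds for every $r=2^jR$. Indeed, $f$ is then a sum of $(r/R)^d$ translates of functions of the same form on $A_R$, and $K$ and $K_T$ commute with translations.

\medskip\textbf{Step 3: A local error bound.} Take a finite set of radii for which \eqref{eq:keep} holds, with the amplitudes $\eta_r$ above. Let $A$ be the union of their blocks, and put $\Lambda=m\sum_rr^d\eta_r$.

Draw a uniform sign vector $\sigma$, then the data from $p_\sigma$. Draw $\sigma'$ from the posterior, conditionally independently of $\sigma$ given the data. Since $\sigma'$ is a randomized estimator of $\sigma$, Lemma~\ref{lem:cube}(ii) gives $\mathbb P(\sigma_i\neq\sigma_i')\geqslant1/4$ for each $i$. The function $\Delta=p_\sigma-p_{\sigma'}$ is supported in $A$, and satisfies
\[
\E\|\Delta\|_1\geqslant\Lambda/2,\qquad\|K\Delta-\Delta\|_1+\|K_T\Delta\|_1\leqslant\Lambda/4.
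\]
The second bound is \eqref{eq:keep} with $\tau_i=(\sigma_i-\sigma_i')/2$.

Given a model $\hat Q$, let $\hat K$ be the data-dependent kernel that applies $K_T$ and then runs $\hat Q$ back to time $t_0$. Then $\|\hat K\Delta\|_1\leqslant\|K_T\Delta\|_1$, so $\E|K\Delta-\hat K\Delta|(A)\geqslant\Lambda/4$. The pairs $(\sigma,\text{data})$ and $(\sigma',\text{data})$ have the same law. The triangle inequality therefore gives
\begin{equation}\label{eq:local}
\E\,|Kp_\sigma-\hat Kp_\sigma|(A)\geqslant\Lambda/8.
\end{equation}

\textbf{Step 4: From local error to loss.} For $x,y\geqslant0$, we have $|x-y|\leqslant2\sqrt x\,|\sqrt x-\sqrt y|+(\sqrt x-\sqrt y)^2$. Squared Hellinger distance is at most $\KL$. Hence probability measures satisfy
\[
|\mu-\mu'|(A)\leqslant2\sqrt{\mu(A)\KL(\mu\|\mu')}+\KL(\mu\|\mu').
\]
By data processing, $\KL(Kp_\sigma\|\hat Kp_\sigma)\leqslant\ell(p_\sigma,\hat Q)$. Suppose that $Kp_\sigma(A)\leqslant\bar m$ for all $\sigma$, where $\bar m$ is deterministic and $\Lambda\lesssim\bar m$. Then \eqref{eq:local} gives $\Lambda/8\leqslant2\sqrt{\bar m\,\E\ell}+\E\ell$, and so
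\begin{equation}\label{eq:key}
\sup_{p\in\cP}\E\,\ell(p,\hat Q)\gtrsim\Lambda^2/\bar m.
\end{equation}

\textbf{Step 5: The three classes.} Let $j_*\geqslant0$ be the largest integer with $2^{j_*(a+d)}\leqslant1/u$. For $r=2^jR$ and $0\leqslant j\leqslant j_*$,
\[
r^d\eta_r\asymp\eps\sqrt u\;2^{j(d-a)/2}.
\]
For any choice of blocks, $Kp_\sigma(A)\leqslant p_\sigma(A)+\eps\lesssim\eps$ and $\Lambda\lesssim\sum_rr^{-a}\lesssim\eps$. So we may always take $\bar m\asymp\eps$.

For $\Mk$, use $j=0$ alone. Then \eqref{eq:key} gives $\eps u$.

For $\Add$, use all $0\leqslant j\leqslant j_*$. Then \eqref{eq:key} gives
\[
\eps u\Big(\sum_{j=0}^{j_*}2^{j(d-a)/2}\Big)^2\asymp\eps\,\Gamma_\Add(u).
\]

For $\Br$, fix $\omega\neq0$ with $\mathcal Fp_*(\omega)\neq0$. Since $2B\geqslant|\mathcal Fp_*(\omega)|(1-\exp(-t_0\|\omega\|^2/2))$, a small $\eps$ forces $t_0\leqslant1$. Consequently $Kp_\sigma(A_r)\lesssim r^{-a}$. Use $j=j_*$ alone, for which $\Lambda\asymp r^{-a}$, and take $\bar m\asymp r^{-a}$. Then \eqref{eq:key} gives $r^{-a}\asymp\eps u^{a/(a+d)}$.

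If the design is selected from the data, \eqref{eq:keep} and the bounds on $Kp_\sigma(A)$ hold for every realization. Steps 3 and 4 allow $K$ and $K_T$ to depend on the data, so the proof is unchanged. \qed

\subsubsection{Proof of Theorem~\ref{thm:rate}}

Choose $\eps=\eps_n\to0$ with $n\geqslant N_\eps$ and $\Gamma_\sC(N_\eps/n)\asymp\eps$. If $\Gamma_\sC(u)=u^\lambda$, we can take
\[
\eps=n^{-1/(1+d/a+d/\theta+1/\lambda)}=n^{-\zeta_\sC}.
\]
In the logarithmic case, we can take $\eps=(n/\log^2n)^{-\zeta_\Add}$.

Theorem~\ref{thm:up} provides a design with $G_n\lesssim\eps$. Conversely, every design in $\sC$ has either $B+I>\eps$ or, by Theorem~\ref{thm:low}, $\cR_n\gtrsim\eps^2$. \qed

\subsubsection{Proof of Proposition~\ref{prop:attained}}

The upper bound follows from \eqref{eq:three}. For the lower bound, put $\delta=\sqrt{\cR_n}\leqslant1$ and take $\hat Q$ with $\sup_p\E\ell\leqslant2\delta^2$. For every $p\in\cP$,
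\begin{equation}\label{eq:path}
\E\TV(P_p,\nu\otimes\hat Q)\leqslant I+\delta.
\end{equation}
Hence $\mathrm{Err}_n\geqslant B-I-\delta$. It remains to show $\mathrm{Err}_n\gtrsim\delta$, since the two bounds together give $G_n\lesssim\mathrm{Err}_n+I$.

Let $H$ be the path event $\{\psi(X_{t_0})>0\}$, and put $\phi(y)=\hat Q(y,H)$. Define $\hat Q'(y,\cdot)\propto\exp(\delta\one_H)\,\hat Q(y,\cdot)$. This is a Doob transform, so it is Markov in reverse time whenever $\hat Q$ is. By Hoeffding's lemma, the logarithm of its normalizer is at most $\delta\phi(y)+\delta^2/8$. Pinsker's inequality, applied conditionally on $X_T$, then gives
\[
\ell(p,\hat Q')\leqslant\ell(p,\hat Q)+\delta\sqrt{\ell(p,\hat Q)/2}+\delta^2/8.
\]
So $\hat Q'$ is also rate-optimal. Moreover, $\hat Q'(y,H)-\phi(y)\geqslant\frac\delta3\phi(y)(1-\phi(y))$. The two outputs thus differ by at least $\frac\delta3\int\phi(1-\phi)\rmd\nu$ in total variation. It suffices to show that $\E\int\phi(1-\phi)\rmd\nu\gtrsim1$ when the data come from $p_*$.

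By Lemma~\ref{lem:cube}, there is a fixed $p_1=p_*+c_2\psi\in\cP$ with $c_2>0$ and $|p_1-p_*|\leqslant p_*/2$. The signed path measure $\Pi=P_{p_1}-P_{p_*}$ satisfies
\[
|\Pi|\leqslant P_{p_*}/2,\qquad\Pi(H)\geqslant c_2\|\psi\|_1/2-2B,\qquad\Big|\int\phi(X_T)\,\rmd\Pi\Big|\leqslant2I.
\]
Therefore, for every realization of the data,
\[
\int|\one_H-\phi(X_T)|\,\rmd P_{p_*}\geqslant c_2\|\psi\|_1-4(B+I).
\]
The same integral under $\nu\otimes\hat Q$ equals $2\int\phi(1-\phi)\rmd\nu$. By \eqref{eq:path}, its expectation is at least $c_2\|\psi\|_1-5G_n$. This is bounded away from zero when $G_n$ is small enough. \qed

\subsubsection{Proof of Corollary~\ref{cor:gap}}

The first claim follows from Theorem~\ref{thm:rate} and Proposition~\ref{prop:attained}. For the second, let $\tilde p=n^{-1}\sum_i\varphi_{h^2}(\cdot-X^{(i)})$ and $q=p*\varphi_{h^2}$, with $h\leqslant1$, so that $q\lesssim g$. Choose
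\[
\frac a{2a+d}<\lambda<\min\Big\{\frac12,\frac a{a+d}\Big\}.
\]
Pointwise, $\E|\tilde p-q|\leqslant\min\{2q,\sqrt{bq}\}\lesssim b^\lambda g^{1-\lambda}$, and $g^{1-\lambda}$ is integrable. With Lemma~\ref{lem:bias},
\[
\E\TV(p,\tilde p)\lesssim h^\theta+(nh^d)^{-\lambda}.
\]
Balancing the two terms gives the exponent $(1/\lambda+d/\theta)^{-1}$. This exceeds $(2+d/a+d/\theta)^{-1}=\zeta_\Mk$. \qed

\end{document}
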